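\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Sharp Approximability Threshold for Vehicle Scheduling with Uniform Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gharibi, Waslander, and Boutaba proved that the Vehicle Scheduling Problem (VSP) is NP-hard for seven objective functions. We strengthen this to polynomial inapproximability and find the amount of speed flexibility at which it disappears. We consider instances with a common separation time $s$, routes without repeated vertices, link times of at least $s$, and no hard deadlines. Suppose the maximum time on every link exceeds the minimum by at least $\sigma s$. For fixed $\sigma<1$, the makespan and the total (weighted) completion time of $n$ vehicles are NP-hard to approximate within $n^{1-\varepsilon}$, even if all vehicles follow the same directed path. The exponent $1$ is optimal. For every fixed $\sigma<2$, they are NP-hard to approximate within $n^c$ for some $c=c(\sigma)>0$. For every fixed $\sigma>2$, we give a randomized constant factor approximation on arbitrary networks. The four objectives with soft deadlines have the same threshold in a bicriteria sense. The value $\sigma=2$ is left open.
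\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} Vehicle Scheduling Problem (VSP) was introduced by Gharibi, Waslander, and Boutaba \cite{GWB} to model Unmanned Aerial Vehicles that share a network of air corridors. Their main theorem states that VSP is NP-hard for seven standard objective functions. An operator would usually be content with a schedule that is close to optimal, so it is natural to ask whether such a schedule can be found. We show that the answer depends sharply on how far a vehicle can vary its speed.

In VSP, the routes are given and only the timing has to be chosen. The time spent on each link must lie in a prescribed interval, whose length we call the \emph{slack} of the link. Two vehicles must pass a common vertex at least a separation time apart. A vehicle that overtakes another therefore has to gain twice the separation time within one link. We prove that this same amount of slack marks the border between polynomial inapproximability and constant factor approximation.

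The closest body of work is shop scheduling. The proof in \cite{GWB} embeds unit time job shops in VSP. It uses slack zero or infinity, and gives no bound on approximation. For job shops with unit operations, Williamson et al. \cite{Wil} rule out makespan ratios below $5/4$. Mastrolilli and Svensson \cite{MS} rule out all constant ratios for general job shops, and Ma et al. \cite{Ma} recently obtained the threshold $\Theta(\log m)$ for flow shops with $m$ machines. These last two results rely on operations of very different lengths, whereas all our separation times are equal. On a single path, VSP is a unit time flow shop with minimal and maximal time lags. Flow shops with time lags are strongly NP-hard \cite{YHL,FOP}, and the no-wait flow shop is as hard to approximate as the asymmetric traveling salesman problem \cite{MuS}. None of these lower bounds is polynomial.

Packet routing covers the two extremes of slack. With zero slack, one obtains direct routing, which Busch et al. \cite{Bus} proved inapproximable by a reduction from graph coloring. There, the graph is encoded by the places where different routes meet, and a packet cannot adjust its timing once it has left. Our vehicles all have the same route and can adjust their timing on every link. At the other extreme, Leighton, Maggs, and Rao \cite{LMR} showed that schedules of length $O(\text{congestion}+\text{dilation})$ exist, and Peis and Wiese \cite{PW} allowed arbitrary transit times. In \cite{LMR} and in the proof of Rothvo\ss{} \cite{Rot}, a packet waits $O(1)$ steps per link. For unit links, this corresponds to a constant ratio once the slack exceeds a large constant. That constant comes from slowing down the whole schedule at the end, a step that is not available near the threshold.

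In train scheduling, Caprara, Fischetti, and Toth \cite{CFT} reduce the independent set problem to selecting a most profitable set of trains on a one-way track. Each of their trains comes with a preferred timetable. In our instances a vehicle may leave at any time, and the gap survives a polynomial extension of the time horizon. Other results for transportation models include NP-hardness for two-way traffic on a path \cite{DKL} and APX-hardness for choosing routes and departure times at constant speed \cite{BGV}. We are not aware of an earlier result that locates a threshold in the slack.

\subsection{Our contribution}

We take the common separation time as the unit of time. We assume that no route repeats a vertex, that every link takes at least one unit, and that there are no hard deadlines. Let there be $n$ vehicles, and let every slack be at least a fixed constant $\sigma$. For the makespan and the total (weighted) completion time, we prove the following.
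\begin{itemize}
\item If $\sigma<1$, a ratio of $n^{1-\varepsilon}$ is NP-hard to achieve for every $\varepsilon>0$. A ratio of $O(n)$ is easy.
\item If $\sigma<2$, a ratio of $n^{c}$ is NP-hard to achieve, where $c=\Omega((2-\sigma)^6)$.
\item If $\sigma>2$, a randomized algorithm achieves the ratio $O(\eta^{-1}\log(2/\eta))$ in expected polynomial time, where $\eta=\min\{1,\sigma-2\}$.
\end{itemize}
The lower bounds (Theorem \ref{thm-hard}) hold when the network is one directed path, every vehicle travels all of it, and all trips are requested at time $0$. The algorithm (Theorem \ref{thm-alg}) allows any network and any request times. In both, as in \cite{GWB}, the link times may depend on the vehicle.

The same three statements hold for the maximum lateness, the total tardiness, and the (weighted) number of tardy vehicles, with the ratio replaced by the bicriteria measure of Definition \ref{def-stretch}. For $\sigma<1$, it is even NP-hard to tell whether all vehicles can be on time or at most $n^{\varepsilon}$ of them can.

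Several tools come from earlier work. We take a graph power before reducing, an idea of Chalermsook, Laekhanukit, and Nanongkai \cite{CLN}. Our algorithm uses the random delays at many scales of \cite{LMR}, analyzed through conditional expectations as in \cite{Rot}, and it forms batches from a linear program as in \cite{HSSW,QS}. The main new steps are a way to prevent overtaking through chains of vehicles with similar speeds, and a way to leave only pairwise conflicts while using almost no slack.

\section{Problem Definition}

Informally, a schedule tells each vehicle when to pass each vertex of its route. It must respect the speed limits and keep the vehicles apart at the vertices. Links have unlimited capacity. The formal definition below is that of \cite{GWB}, restricted to the instances we study.

\begin{definition}[VSP$(\sigma)$]\label{def-vsp}
An instance consists of a directed graph $G$ and $n$ vehicles. Vehicle $j$ has a route $W_j=(W_j^1,\dots,W_j^{q_j})$, which is a path in $G$ with $q_j\ge2$ distinct vertices. It also has a request time $\rho_j\geq0$, a soft deadline $d_j$, a weight $w_j\ge0$, and link time limits satisfying
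\[
\tau_{min,j}^i\ge1,\qquad \tau_{max,j}^i-\tau_{min,j}^i\ge\sigma\qquad(1\le i<q_j).
\]
All data are rational, except that $\tau_{max,j}^i=+\infty$ is allowed. A \emph{schedule} gives each \emph{visit} $(j,i)$ a real time stamp $t_j^i$ under the following constraints.

\noindent Request times and link times:
\begin{equation}
t_j^1\ge\rho_j,\qquad \tau_{min,j}^i\le t_j^{i+1}-t_j^i\le\tau_{max,j}^i .
\end{equation}
Separation:
\begin{equation}
|t_j^i-t_{j'}^{i'}|\ge1\qquad\text{whenever } j\ne j' \text{ and } W_j^i=W_{j'}^{i'}.
\end{equation}
\end{definition}

We write $C_j=t_j^{q_j}$ for the completion time and $D_j=\sum_i\tau_{min,j}^i$ for the shortest trip time. The class VSP$(\sigma)$ grows as $\sigma$ decreases. It is therefore enough to prove hardness for rational $\sigma>0$, and the results then also hold for the unrestricted problem of \cite{GWB}.

Let $T_j=\max\{0,C_j-d_j\}$, and let $U_j$ be $1$ if $C_j>d_j$ and $0$ otherwise. The seven objective functions of \cite{GWB} are the two maxima $C_{max}=\max_jC_j$ and $L_{max}=\max_j(C_j-d_j)$, and the five sums $\sum C_j$, $\sum w_jC_j$, $\sum T_j$, $\sum w_jU_j$, and $\sum U_j$. With deadlines, the optimum can be zero or negative, so we use a measure that is meaningful for all seven.

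\begin{definition}[Stretch]\label{def-stretch}
Let $f$ be one of these objectives, viewed as a function of $C=(C_1,\dots,C_n)$, and let $\OPT$ be its optimal value. A schedule has \emph{stretch} $\Lambda\ge1$ if $f(C/\Lambda)\le\OPT$ when $f$ is a maximum, or $f(C/\Lambda)\le2\,\OPT$ when $f$ is a sum.
\end{definition}

Stretch $\Lambda$ is the same as approximation ratio $\Lambda$ for the makespan, and as ratio $2\Lambda$ for the total (weighted) completion time. For $\sum U_j$, it means that at most $2\,\OPT$ vehicles miss the extended deadlines $\Lambda d_j$.

\section{Inapproximability proof}

We first define the problem that we reduce from. As usual, $\chi$ is the chromatic number and $\alpha$ is the independence number.

\begin{definition}[$r$-GAP COLORING]
Given a graph $H$ with $N$ vertices, distinguish the \emph{yes} case $\chi(H)\le N^{1/r}$ from the \emph{no} case $\alpha(H)\le N^{1/r}$.
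\end{definition}

This problem is NP-hard for every fixed integer $r\ge3$, by the theorem of Feige and Kilian \cite{FK} as derandomized by Zuckerman \cite{Zuc}. We may assume that $N$ exceeds any given constant. Our reduction produces instances of the following form.

\begin{definition}[ROAD instance]
Fix a rational $\sigma\in(0,2)$ and an integer $k\ge2$ such that $\theta=\sigma/(k-1)$ satisfies $\sigma+\theta<2$. A ROAD instance has $n$ vehicles, all requested at time $0$, that travel the same directed path. The path consists of $p$ consecutive \emph{sections} of $n$ links each. In section $g$, vehicle $j$ has a \emph{level} $x_j(g)\in\{0,\dots,k\}$, and its time on each link of the section must lie in
\[
[\,1+\theta x_j(g),\ 1+\theta x_j(g)+\sigma\,].
\]
\end{definition}

Every slack is exactly $\sigma$, and $\theta<1$. We use three terms for ROAD instances.
\begin{itemize}
\item An ordered pair $(j,j')$ \emph{clashes} in section $g$ if $x_j(g)=k$ and $x_{j'}(g)=0$.
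\item Vehicles $j$ and $j'$ are \emph{tied} if $\theta|x_j(g)-x_{j'}(g)|+\sigma<2$ for every $g$.
\item Given a linear order of the vehicles, a \emph{trap} is an increasing sequence in which consecutive vehicles are tied and the pair (first vehicle, last vehicle) clashes in some section.
\end{itemize}
The next lemma shows that vehicles without clashes can travel together, while traps force vehicles far apart.

\begin{lemma}\label{lem-road}
Consider a ROAD instance and an integer $N\ge1$, and let $T=4pnN$.
\begin{enumerate}
\item[(a)] If the vehicles can be split into at most $N$ groups, none containing a clashing pair, then some schedule has makespan at most $T$.
\item[(b)] Suppose that, for every linear order, every set of vehicles containing no trap has size at most $a$. Then, for every schedule and every $\Lambda\ge1$, at most $5\Lambda ap^2N/\theta$ vehicles finish by time $\Lambda T$.
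\end{enumerate}
\end{lemma}

\begin{proof}
(a) In each section, a group either lacks level $k$ or lacks level $0$. In the first case, all its members can use the link time $1+\sigma$. In the second, they can all use $1+\sigma+\theta$. Both values are below $3$. Let the members leave one unit apart and use these common link times. The last one finishes at most $n-1+3pn\le4pn-1$ after the first one leaves. Starting the groups at times $0,4pn,8pn,\dots$ gives the schedule.

(b) Order the vehicles by departure time. If $j$ is ahead of $j'$ at one vertex and behind it at the next, then by separation $j$ spends at least $2$ units longer than $j'$ on that link. This is impossible for tied vehicles. Hence the last vehicle of a trap stays behind the first one along the entire path.

Let $X$ be the set of vehicles that finish by time $\Lambda T$. For $j,j'\in X$, draw an arc $j\to j'$ if some trap starts with $j$ and ends with $j'$, and label it with a section $g$ in which $(j,j')$ clashes. Vehicle $j$ needs at least $n(1+\sigma+\theta)$ to cross section $g$, and $j'$ takes at most $n(1+\sigma)$. Since $j'$ leaves the section after $j$, it enters the section at least $n\theta$ after $j$.

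This digraph is acyclic. Let a longest directed path have $M$ arcs. Some label $g$ occurs on at least $M/p$ of them. The times of entry into section $g$ increase along the path and lie in $[0,\Lambda T]$. Thus $Mn\theta/p\le\Lambda T$, that is, $M\le4\Lambda p^2N/\theta$.

As in the Gallai--Roy theorem, classify the vehicles of $X$ by the length of the longest directed path ending at them. There are at most $M+1$ classes. A class contains no arc, and hence no trap. Therefore $|X|\le a(M+1)\le5\Lambda ap^2N/\theta$.
\end{proof}

For $\sigma<1$, we will make all pairs tied. For $\sigma\ge1$, a clashing pair is never tied, so a trap needs intermediate vehicles whose levels change gradually. These have to be present whichever departure order is chosen. The following lemma supplies them. Two points of $\{0,\dots,k\}^m$ are \emph{neighbors} if they differ by at most $1$ in every coordinate.

\begin{lemma}\label{lem-grid}
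Let $k\ge2$, $\ell=(k+1)^3$, $b=(k+1)^{-6}$, and $Y=\{0,\dots,k\}^m$. Let $S\subseteq Y$ satisfy $|S|>4\ell|Y|^{1-b}$, and let $\preceq$ be any linear order on $S$. Then $S$ contains an increasing sequence in which consecutive points are neighbors, and in which some coordinate equals $k$ at the first point and $0$ at the last.
\end{lemma}

\begin{proof}
Consider the walk on $\{0,\dots,k\}$ that moves to each adjacent value with probability $1/4$ and otherwise stays put. Its matrix $P$ is the identity minus a quarter of the Laplacian of a path. It is symmetric, with eigenvalues $\cos^2\frac{\pi i}{2(k+1)}$ for $0\le i\le k$. As $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$, those with $i\geq1$ are at most $e^{-2/(k+1)^2}$. Hence
\[
P^\ell(k,0)\ge\frac1{k+1}-e^{-2(k+1)}\ge\frac1{2(k+1)}.
\]
Run the walk independently in all $m$ coordinates from a uniform point of $Y$, giving $y^0,\dots,y^\ell$. Consecutive points are neighbors. Moreover,
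\begin{equation}\label{eq-nocross}
\Pr[\text{no coordinate is $k$ in $y^0$ and $0$ in $y^\ell$}]\le\exp\Big(-\frac m{2(k+1)^2}\Big).
\end{equation}
We show that the walk has a larger probability than this of staying in $S$ and never decreasing.

The transition matrix $Q=P^{\otimes m}$ is symmetric, stochastic, and positive semidefinite. Let $B\subseteq S$ have density $\delta=|B|/|Y|$. Splitting its indicator into a constant and a function of mean zero gives $\Pr[y^0,y^1\in B]\ge\delta^2$. By symmetry,
\begin{equation}\label{eq-forward}
\Pr[y^0,y^1\in B\text{ and }y^0\preceq y^1]\ge\delta^2/2.
\end{equation}
Put $\gamma=|S|/(4\ell|Y|)$, so that $\gamma>|Y|^{-b}$. Define $S_0=S$ and
\[
S_{i+1}=\Big\{y\in S_i:\sum_{z\in S_i,\ z\succeq y}Q(y,z)\ge\gamma\Big\}.
\]
For $B=S_i\setminus S_{i+1}$, the left side of \eqref{eq-forward} is at most $\gamma\delta$, so $\delta\le2\gamma$. Thus $S_\ell$ has density at least $4\ell\gamma-2\ell\gamma\ge\gamma$. With probability at least $\gamma^{\ell+1}$, the walk starts in $S_\ell$ and then moves through $S_{\ell-1},\dots,S_0$ without decreasing.

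For $k\ge2$ we have $2(\ell+1)\ln(k+1)\le(k+1)^4$. Therefore
\[
\gamma^{\ell+1}>\exp\big(-mb(\ell+1)\ln(k+1)\big)\ge\exp\Big(-\frac m{2(k+1)^2}\Big).
\]
By \eqref{eq-nocross}, some nondecreasing walk in $S$ takes a coordinate from $k$ to $0$. Deleting its repeated points gives the sequence.
\end{proof}

We can now give the reduction.

\begin{theorem}\label{thm-gap}
Fix a rational $\sigma\in(0,2)$. There is a constant $c_0=\Omega((2-\sigma)^6)$ such that, given a ROAD instance with slack $\sigma$ and a positive integer $T$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item Yes: in some schedule, all $n$ vehicles finish by time $T$.
\item No: in every schedule and for every $\Lambda\ge1$, at most $\Lambda n^{1-c_0}$ vehicles finish by time $\Lambda T$.
\end{itemize}
If $\sigma<1$, then $c_0$ can be any constant in $(0,1)$.
\end{theorem}

\begin{proof}
Let $H$ be an instance of $r$-GAP COLORING, for a constant $r$ chosen below. Let $F$ be the graph on $V(H)^r$ in which $v$ and $v'$ are adjacent if $v_iv'_i\in E(H)$ for some $i$. Coloring each coordinate separately shows that $\chi(F)\le\chi(H)^r$. Every coordinate projection of an independent set of $F$ is independent in $H$, so $\alpha(F)\le\alpha(H)^r$. Thus $\chi(F)\le N$ in the yes case, and $\alpha(F)\le N$ in the no case. We always set $T=4pnN$.

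\textit{Case $\sigma<1$}: Choose $k$ so large that $2\sigma+\theta<2$, and choose $r\ge5/(1-c_0)$. Since $k\theta=\sigma+\theta$, all pairs of vehicles will be tied. The vehicles are the $n=N^r$ vertices of $F$. There is one section for each $(i,u)\in\{1,\dots,r\}\times V(H)$, so $p=rN$. In this section, vehicle $v$ has level $k$ if $v_i=u$, level $0$ if $v_iu\in E(H)$, and level $1$ otherwise.

An ordered pair clashes in some section exactly when it is adjacent in $F$. In the yes case, Lemma \ref{lem-road}(a) applies to the color classes. In the no case, any two adjacent vehicles form a trap, so Lemma \ref{lem-road}(b) applies with $a=N$. The number of vehicles finishing by time $\Lambda T$ is then $O(\Lambda N^4)$. For large $N$, this is at most $\Lambda N^5\le\Lambda n^{1-c_0}$.

\textit{Case $1\le\sigma<2$}: Choose the least $k\ge2$ with $\sigma+\theta<2$, so that $k=O(1/(2-\sigma))$. Take $\ell$ and $b$ from Lemma \ref{lem-grid}, and set $r=16/b$ and $c_0=2/r$. Let $Y=\{0,\dots,k\}^m$, where $m$ is the largest integer with $|Y|\le N^{r/2}$.

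The vehicles are the pairs $(v,y)\in V(F)\times Y$, so $n=N^r|Y|\le N^{3r/2}$. There is one section for each $(i,u,e)\in\{1,\dots,r\}\times V(H)\times\{1,\dots,m\}$, so $p=O(N\log N)$. The levels are
\[
x_{(v,y)}(i,u,e)=
\begin{cases}
k&\text{if } y_e=k\text{ and }v_i=u,\\
0&\text{if } y_e=0\text{ and }v_iu\in E(H),\\
\min\{\max\{y_e,1\},k-1\}&\text{otherwise.}
\end{cases}
\]
If $(v,y)$ and $(v',y')$ clash, then $v$ and $v'$ are adjacent in $F$. In the yes case, we group the vehicles by the color of $v$ and apply Lemma \ref{lem-road}(a).

For the no case, we first check that $(v,y)$ and $(v',y')$ are tied whenever $y$ and $y'$ are neighbors, which includes $y=y'$. It suffices to show that their levels differ by at most $1$ in every section. If one level is $0$, then $y_e,y'_e\in\{0,1\}$, so the other level is $0$ or $1$. The case of level $k$ is symmetric. Otherwise both levels come from the third line, and they differ by at most $|y_e-y'_e|$.

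Now fix a linear order of the vehicles and a set $X$ containing no trap. Call $v$ \emph{heavy} if $X_v=\{y:(v,y)\in X\}$ has more than $4\ell|Y|^{1-b}$ elements. For each heavy $v$, apply Lemma \ref{lem-grid} to $X_v$ with the inherited order, and let $y(v)$ be the first point of the resulting sequence.

We claim that heavy vertices with the same value $y(v)=y$ are independent in $F$. Suppose that two of them, $v$ and $v'$, satisfy $v_iv'_i\in E(H)$. Name them so that $(v,y)$ precedes $(v',y)$. Let $y=z^0,\dots,z^h$ be the sequence of $v'$, with $z^0_e=k$ and $z^h_e=0$. Then
\[
(v,y),\ (v',z^0),\ (v',z^1),\ \dots,\ (v',z^h)
\]
is an increasing sequence in $X$ whose consecutive members are tied. In section $(i,v_i,e)$, its first member has level $k$ and its last has level $0$. This is a trap, a contradiction.

There are consequently at most $N|Y|$ heavy vertices. Using $N^{r/2}/(k+1)<|Y|\le N^{r/2}$ and $rb=16$, we get
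\[
\frac{|X|}{n}\le4\ell|Y|^{-b}+\frac{N|Y|}{N^r}=O(N^{-8}).
\]
By Lemma \ref{lem-road}(b), the number of vehicles finishing by time $\Lambda T$ is $O(\Lambda nN^{-5}\log^2N)$. For large $N$, this is at most $\Lambda nN^{-3}\le\Lambda n^{1-c_0}$.

In both cases $k$ and $r$ are constants, so the construction takes polynomial time.
\end{proof}

This one gap covers every objective function considered in \cite{GWB}.

\begin{theorem}\label{thm-hard}
Fix a rational $\sigma\in(0,2)$. There is a constant $c=\Omega((2-\sigma)^6)$ such that finding a schedule of stretch $n^c$ for VSP$(\sigma)$ is NP-hard for each of the following objectives.
\begin{itemize}
\item Makespan ($C_{max}$)
\item Total completion time, with or without weights ($\sum w_jC_j$, $\sum C_j$)
\item Maximum lateness ($L_{max}$)
\item Total tardiness ($\sum T_j$)
\item Number of tardy vehicles, with or without weights ($\sum w_jU_j$, $\sum U_j$)
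\end{itemize}
If $\sigma<1$, one can take $c=1-\varepsilon$ for any fixed $\varepsilon\in(0,1)$. All of this holds even if the vehicles follow the same directed path, are requested at time $0$, and have unit weights and a common soft deadline.
\end{theorem}

\begin{proof}
Use the instances of Theorem \ref{thm-gap} with $w_j=1$ and $d_j=T$. Fix any $c\in(0,c_0)$ and let $\Lambda=n^c$. Consider a schedule of stretch $\Lambda$ in the yes case.

\textit{Makespan}: Since $\OPT\le T$, every vehicle finishes by time $\Lambda T$.

\textit{Total (weighted) completion time}: Since $\OPT\le nT$, we have $\sum C_j\le2\Lambda nT$. At least half of the vehicles finish by time $4\Lambda T$.

\textit{Maximum lateness, total tardiness, (weighted) number of tardy vehicles}: Since $\OPT\le0$, we have $C_j/\Lambda\le T$ for every $j$.

For each objective, at least $n/2$ vehicles thus finish by time $4\Lambda T$. In the no case, at most $4n^{1+c-c_0}$ do so in any schedule, and this is less than $n/2$ for large $n$. Counting these vehicles distinguishes the two cases.
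\end{proof}

\section{Scheduling algorithms}

\subsection{Baseline algorithm: ONE BY ONE}

This algorithm shows that the exponent in Theorem \ref{thm-hard} is optimal for $\sigma<1$. Number the vehicles in nondecreasing order of $\rho_j+D_j$. Each vehicle travels at full speed. It leaves at its request time or one unit after its predecessor has finished, whichever is later. As $D_i\ge1$,
\[
C_j\le\max_{i\le j}\rho_i+\sum_{i\le j}(D_i+1)\le3n(\rho_j+D_j).
\]
No schedule completes vehicle $j$ before $\rho_j+D_j$. The stretch is therefore $3n$ for all seven objectives and every $\sigma$.

\subsection{Approximation algorithm: DRIFT \& PUSH}

Fix $\sigma>2$, let $\eta=\min\{1,\sigma-2\}$, and let $K$ be the least power of two with $K\ge2/\eta$. Logarithms are to base $2$. The algorithm has three subroutines.
\begin{itemize}
\item DRIFT varies the link times by at most $1/K$, so that no three vehicles reach a vertex at nearly the same time.
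\item PUSH moves time stamps by $\pm1/2$ to separate the remaining pairs. This takes $2$ units of slack.
\item BATCH splits the vehicles into groups, each of which is scheduled by the other two subroutines.
\end{itemize}

We use two standard results. The first is the Chernoff bound: if $Z$ is a sum of independent variables with values in $[0,\delta]$, $\E Z\le M$, and $0<\epsilon\le1$, then
\[
\Pr[Z>(1+\epsilon)M]\le\exp(-\epsilon^2M/(3\delta)).
\]
The second is the constructive local lemma of Moser and Tardos \cite{MT}. Consider finitely many bad events determined by independent variables. Suppose that each has probability at most $\pi$ and shares variables with at most $\Delta$ events, itself included, where $\Delta\ge2$ and $e\pi\Delta\le1$. Then repeatedly resampling the variables of an occurring event produces an outcome in which none occurs. The expected number of resamplings is at most the number of events.

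For the first two subroutines, we ignore request times. Let $\Gamma$ be the largest number of routes through one vertex, and define the nominal times
\[
a_j^i=\frac12+\sum_{i'<i}\Big(\tau_{min,j}^{i'}+1+\frac1K\Big).
\]

\begin{lemma}[DRIFT]\label{lem-drift}
One can find delays $u_j^i$ with $0\le u_j^i=O(\Gamma K\log K)$ and $|u_j^{i+1}-u_j^i|\le1/K$ such that the times $z_j^i=a_j^i+u_j^i$ have the following property. Among any three visits to one vertex, the earliest and the latest are at least $3$ apart.
\end{lemma}

\begin{proof}
\textit{Parameters}: Let $B$ be a sufficiently large absolute constant. Let $\mu$ be the least power of two with $\mu\ge\min\{\Gamma,B\log K\}$, and let $h\ge0$ be the least integer with $2^h\mu\ge\Gamma$. Then $2^h\mu\le2\Gamma$ and $\mu\le2B\log K$. If $h\ge1$, then also $\mu\ge B\log K$. For each \emph{scale} $l=0,\dots,h$, put
\[
R_l=2^{l+25}K\mu^2,\qquad L_l=2^{l+1}KR_l .
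\]

\textit{Random delays}: For each vehicle $j$ and scale $l$, take variables $\xi_{j,l,0},\xi_{j,l,1},\dots$, all independent and uniform on $\{0,\dots,R_l-1\}$. Writing $i-1=gL_l+o$ with $0\le o<L_l$, interpolate
\[
u_{j,l}^i=\Big(1-\frac o{L_l}\Big)\xi_{j,l,g}+\frac o{L_l}\,\xi_{j,l,g+1},
\qquad\text{and set}\qquad u_j^i=\sum_{l=0}^hu_{j,l}^i .
\]
At scale $l$, each visit uses two variables, and each variable is used by at most $2L_l$ visits. For every outcome,
\[
0\le u_j^i<2R_h=O(\Gamma K\log K),\qquad |u_j^{i+1}-u_j^i|\le\sum_l R_l/L_l\le1/K .
\]
One of the two variables in $u_{j,l}^i$ has coefficient at least $1/2$. Conditioning on the other one shows that, for every real $t$,
\begin{equation}\label{eq-spread}
\Pr\big[u_{j,l}^i\in[t,t+1)\big]\le2/R_l .
\end{equation}

\textit{Invariant}: A \emph{cell} is a pair $(v,t)$ of a vertex and an integer. Its load $X_{v,t}$ is the number of visits to $v$ with $z_j^i\in[t,t+1)$. Put
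\[
\lambda=\frac{2\mu}{R_0},\qquad \lambda_l=\lambda\Big(1+\sum_{g=l+1}^h\frac1{2g^2}\Big)\le2\lambda .
\]
We fix the scales in the order $h,h-1,\dots,0$. Our invariant is that, when exactly the scales above $l$ have been fixed, every cell has expected load at most $\lambda_l$. It holds for $l=h$ by \eqref{eq-spread}, since $2\Gamma/R_h\le\lambda$.

Suppose that it holds for $l$. Define the \emph{base} of a visit as $a_j^i$ plus its delays at the fixed scales. A visit with base $\phi$ always has $z_j^i\in[\phi,\phi+2R_l)$. Visits to $v$ whose bases lie in an interval $I$ of length at most $6R_l$ therefore always fall into a fixed set of at most $9R_l$ cells. Taking expectations gives
\begin{equation}\label{eq-count}
\#\{\text{visits to $v$ with base in $I$}\}\le9R_l\cdot2\lambda=36\cdot2^l\mu .
\end{equation}

\textit{Fixing a scale $l\ge1$}: Let $Z_{v,t}$ be the expectation of $X_{v,t}$ conditioned on the variables of scale $l$. A vehicle visits $v$ at most once, so $Z_{v,t}$ is a sum of independent terms, one for each visit. By \eqref{eq-spread} at scale $l-1$, each term lies in $[0,4/R_l]$. Also $\E Z_{v,t}\le\lambda_l$.

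The bad event of the cell is $Z_{v,t}>\lambda_{l-1}=\lambda_l+\lambda/(2l^2)$. By the Chernoff bound, its probability is at most
\[
\exp\Big(-\frac{\lambda^2R_l}{48\,l^4\lambda_l}\Big)\le\exp\Big(-\frac{2^l\mu}{48\,l^4}\Big)\le\exp\Big(-\frac{l\mu}{9600}\Big)=:\pi ,
\]
where we used $2^l\ge l^5/200$.

Only visits with base in $(t-2R_l,t+1)$ are relevant to the cell, and we discard cells with no relevant visit. By \eqref{eq-count}, a bad event depends on at most $72\cdot2^l\mu$ variables. Each variable is used by at most $2L_l$ visits, and each visit is relevant to at most $3R_l$ cells. We can thus take
\[
\Delta=72\cdot2^l\mu\cdot2L_l\cdot3R_l=O(2^{4l}K^3\mu^5).
\]
So $\ln\Delta=O(l+\log K+\log\mu)$, with an absolute constant independent of $B$. Since $\mu\ge B\log K\ge B$, a large enough $B$ gives $e\pi\Delta\le1$ for all $l\ge1$. The local lemma fixes scale $l$ so that no bad event occurs. This is the invariant for $l-1$.

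\textit{Fixing scale $0$}: Consider three visits to one vertex. Their bad event is that the earliest and the latest of their times are less than $3$ apart. This requires their bases to be within $2R_0+3\le3R_0$ of each other, and we discard all other triples. By \eqref{eq-count}, a visit belongs to at most $(36\mu)^2$ remaining triples.

The three visits belong to different vehicles, so their times are independent. Given one of them, each of the other two must fall into a given interval of length $6$. By \eqref{eq-spread}, the probability is at most $\pi=(12/R_0)^2$. The event depends on six variables, so we can take $\Delta=6\cdot2L_0\cdot(36\mu)^2$. Then
\[
\pi\Delta=144\cdot24\cdot36^2\cdot\frac{K\mu^2}{R_0}<\frac{2^{23}}{2^{25}}<\frac1e .
\]
A last application of the local lemma avoids all these events.
\end{proof}

\begin{lemma}[PUSH]\label{lem-push}
There is an integer $\kappa_0=O(K\log K)$, depending only on $K$, with the following property. If all request times are $0$, one can find a schedule with $C_j\le3D_j+\kappa_0\Gamma$ for every $j$.
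\end{lemma}

\begin{proof}
Take the times $z_j^i$ of Lemma \ref{lem-drift} and sort the visits to each vertex, breaking ties arbitrarily. Call two consecutive visits a \emph{close pair} if they are less than $1$ apart. By Lemma \ref{lem-drift}, every other visit to that vertex is more than $2$ away from both of them. In particular, close pairs are disjoint.

In each close pair, subtract $1/2$ from the first time and add $1/2$ to the second. Keep all other times, and call the results $t_j^i$. The gap within a close pair becomes at least $1$. A gap next to a close pair was more than $2$ and shrinks by at most $1$. All other gaps are unchanged and at least $1$. Separation therefore holds.

The nominal link time is $\tau_{min,j}^i+1+1/K$. DRIFT changes it by at most $1/K$, and PUSH changes it by at most $1$. Hence
\[
\tau_{min,j}^i\le t_j^{i+1}-t_j^i\le\tau_{min,j}^i+2+2/K\le\tau_{max,j}^i .
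\]
Also $t_j^1\ge a_j^1-1/2=0$. Finally, $\tau_{min,j}^i\ge1$ gives $C_j\le3D_j+1+u_j^{q_j}$, and the bound follows.
\end{proof}

The subroutine BATCH, described in the next proof, adds request times and handles all seven objectives.

\begin{theorem}\label{thm-alg}
Fix $\sigma>2$ and let $\eta=\min\{1,\sigma-2\}$. For each objective in Theorem \ref{thm-hard}, there is a randomized algorithm for VSP$(\sigma)$ that runs in expected polynomial time and always returns a schedule of stretch $O(\eta^{-1}\log(2/\eta))$.
\end{theorem}

\begin{proof}
Each objective has the form $\sum_jf_j(C_j)$ or $\max_jf_j(C_j)$ with nondecreasing $f_j$. For the sums, $f_j\ge0$.

Once the order of the visits at every vertex is fixed, the constraints are difference constraints. If they are feasible, their least solution is given by the longest simple paths in the constraint graph. Hence some optimal schedule has all its completion times $C_j^*$ between $1$ and $\Theta=\max_j\rho_j+\sum_j(D_j+q_j)$.

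Take variables $y_{j,g}\ge0$ for $0\le g\le\lfloor\log\Theta\rfloor$, subject to
\begin{align}
\sum_gy_{j,g}&=1&&\text{for every }j,\\
y_{j,g}&=0&&\text{if }\rho_j+D_j\ge2^{g+1},\label{eq-lp-early}\\
\sum_{j:\,v\in W_j}\ \sum_{g'\le g}y_{j,g'}&\le2^{g+1}&&\text{for every vertex $v$ and every $g$.}\label{eq-lp-load}
\end{align}
Setting $y_{j,g}=1$ exactly when $C_j^*\in[2^g,2^{g+1})$ is feasible, because at most $2^{g+1}$ vehicles can pass a vertex during $[0,2^{g+1})$. Given a solution, let $g_j$ be the least $g$ with $\sum_{g'\le g}y_{j,g'}\ge1/2$. Then $y_{j,g_j}>0$ and $\sum_{g\ge g_j}y_{j,g}>1/2$.

\textit{Sums}: Minimize $\sum_{j,g}f_j(2^g)y_{j,g}$. The minimum is at most $\OPT$, so $\sum_jf_j(2^{g_j})\le2\,\OPT$.

\textit{Maxima}: Among the numbers $f_j(2^g)$, find the least value $\varphi$ for which the system stays feasible when all $y_{j,g}$ with $f_j(2^g)>\varphi$ are set to $0$. A solution of that system gives $\max_jf_j(2^{g_j})\le\varphi\le\OPT$.

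It remains to complete each vehicle $j$ by time $O(\kappa_02^{g_j})$. Let batch $g$ consist of the vehicles with $g_j=g$. By \eqref{eq-lp-early}, they have $\rho_j+D_j<2^{g+1}$. By \eqref{eq-lp-load}, at most $2^{g+2}$ of them pass any one vertex. With $A=4\kappa_0+7$, Lemma \ref{lem-push} schedules this batch alone within $[0,(A-1)2^g]$, ignoring request times.

Shift that schedule by $A2^g$. It now respects the request times and lies within $[A2^g,A2^{g+1}-1]$, so different batches are separated. We obtain $C_j\le2A\cdot2^{g_j}$ for every $j$. The stretch is therefore $2A=O(K\log K)$, and $K\le4/\eta$. The running time is established next.
\end{proof}

\subsection{Complexity}

BATCH solves polynomially many linear programs of polynomial size and creates at most $n$ nonempty batches. PUSH only sorts time stamps.

For DRIFT, we have $\Gamma\le n$. With $\sigma$ fixed, there are thus $O(\log n)$ scales, and $R_h$ and $L_h$ are polynomial in $n$. Let $q=\sum_jq_j$. There are at most $3qR_l$ bad events at a scale $l\ge1$, and at most $q^3$ at scale $0$. The expected number of resamplings is therefore polynomial.

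To test a bad event at a scale $l\geq1$, we need the distribution of the delay of a visit at the scales below $l$. All $L_l$ are powers of two, so every partial sum of delays is a multiple of $1/L_h$ in $[0,2R_h)$. The distribution of one $u_{j,l}^i$ is found by enumerating $R_l^2$ pairs. That of the sum follows exactly from at most $h$ convolutions of polynomial size. The whole algorithm hence runs in expected polynomial time.

\section{Discussion and future work}

Our results do not cover $\sigma=2$. At this value PUSH uses all of the slack and leaves none for DRIFT, while the reduction fails because no two vehicles are tied. We also do not know the best exponent for $1\le\sigma<2$.

Theorem \ref{thm-alg} needs some lower bound on the link times, even when the slack is infinite. To see this, take a graph $H$ with $N$ vertices and create one vehicle per vertex, with a route made of $N+1$ nonempty pieces. For every edge of $H$ and every choice of one piece from each of its two vehicles, insert a new vertex common to these two pieces. Allow all link times in $[0,\infty)$. Letting color $i$ travel entirely at time $i$ gives makespan $\chi(H)$. Conversely, in a schedule of makespan $M\le N$, the integer part of the time stamps of a vehicle changes at most $N$ times, so it is constant on some piece. These constants form a proper coloring, and so $\chi(H)\le M+1$. By \cite{Zuc}, the ratio $n^{1-\varepsilon}$ is then NP-hard to achieve.

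The algorithm also assumes that a route does not repeat a vertex, since this is what makes the terms of $Z_{v,t}$ independent. General walks include unit time job shops in which a job returns to a machine, and we make no claim about approximating them. Our constants are far too large for direct use, and reducing them would be worthwhile.

Finally, our hard instances use a long path and vehicles with different speed ranges, whereas the instances of \cite{GWB} have at most three vertices. It would be interesting to know how much of the gap remains on a fixed network, or for identical vehicles on shortest paths.

\section{Conclusion}

We strengthened the NP-hardness of VSP to polynomial lower bounds on the stretch for all seven objective functions, already on a single directed path. With a common separation time, routes without repeated vertices, link times of at least the separation time, and no hard deadlines, we also found where these bounds end. They hold for every fixed slack below twice the separation time. For every fixed slack above it, a randomized algorithm achieves constant stretch on every network.

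\end{document}
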